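# Signal reconstruction from a single sequence of nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a sampling theorem without redundancy for reproducing kernel Hilbert spaces (RKHSs) on an arbitrary compact domain. The only assumption on the eigenfunctions of the kernel is a two-sided growth condition on their Christoffel function. We find one infinite sequence of nodes such that, for every $N$, the first $N$ nodes are both a stable sampling set for the first $N/\kappa$ eigenfunctions and a stable interpolation set for the first $\kappa N$. On these nodes, every function of the RKHS is the sum of an unconditionally convergent interpolation series. Its $n$-th coefficient is the error made in predicting the $n$-th sample from the previous ones, and these errors determine the RKHS norm up to constants. The same nodes and atoms serve all levels of smoothness. The Newton series of kernel interpolation has the same property on a sharp range. The proof rests on a Kadison–Singer type theorem for infinitely many scales.

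**Keywords:** sampling series; Christoffel function; kernel interpolation; Riesz bases; real stable polynomials.

## 1 Introduction

The Whittaker–Shannon–Kotel'nikov (WSK) theorem says more than that a band-limited signal is determined by its samples. The samples are *coordinates*. Each contributes one term to a series, they can be prescribed freely, and they give the norm of the signal. Yao (1967) described RKHSs in which the same formula holds.

For a continuous kernel with positive diagonal on a compact domain, such a formula is impossible in infinite dimension. The normalized kernel translates form a compact set, so they contain no infinite Riesz sequence. The classical remedy, which goes back to Newton and Faber, is to replace the $n$-th sample by its deviation from the value predicted by the earlier ones. For Sobolev-type spaces on Euclidean domains, this leads to interpolating wavelets. Their construction depends on grids and on spatial localization.

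A more recent literature studies reconstruction in general RKHSs, using only the Mercer decomposition. Belhadji, Bardenet and Chainais (2023) take the WSK theorem as their model and analyze interpolation at determinantal nodes. They obtain mean-square bounds for each budget $N$, observe faster convergence for smoother targets, and ask about worst-case optimality and its link with uniqueness sets. Optimal worst-case rates are known for least squares (Dolbeault, Krieg and Ullrich, 2023). These results bound errors, but do not turn samples into coordinates.

This article shows that a sampling series exists at this level of generality. Let $(e_m)$ be the eigenfunctions and $c_n=\sum_{m\le n}e_m^2$. Under a growth condition on $c_n$, we find nodes $(x_n)$ and successive interpolants $\hat f_n$ such that

$$
\sum_{m\ge1}\frac{\langle f,e_m\rangle_\omega^2}{\lambda_m}\ \asymp\ \sum_{n\ge1}\frac{1}{\lambda_n}\,\frac{\big(f(x_n)-\hat f_{n-1}(x_n)\big)^2}{c_n(x_n)} . \tag{1}
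$$

This holds for every sequence of eigenvalues $(\lambda_m)$ with sufficiently fast polynomial decay. Neither the nodes nor the interpolants depend on $(\lambda_m)$. In particular, interpolation is worst-case optimal for all budgets and all these levels of smoothness at once.

The difficulty is that a node, once chosen, must remain compatible with infinitely many finer scales, and there is no distance with which to express this. We replace geometric separation by an argument on real stable polynomials. The result is an existence theorem, with large constants.

Section 2 gives the setting and earlier work. Section 3 states and proves the results. Section 4 gives examples, and Sections 5 and 6 discuss limitations and conclude.

## 2 Sampling series in RKHSs

### 2.1 Notations and assumptions

Let $\mathcal X$ be a compact metric space with a finite Borel measure $\omega$ of full support, and write $\|\cdot\|$ for the norm of $\mathbb L_2(\omega)$. Let $(e_m)_{m\ge1}$ be an orthonormal system of continuous real functions. Set $\mathcal E_M=\mathrm{Span}(e_1,\dots,e_M)$, with $\mathcal E_0=\{0\}$, and let $f_M$ be the orthogonal projection of $f$ onto $\mathcal E_M$. The inverse Christoffel function is $c_M=\sum_{m\le M}e_m^2$.

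**Assumption 1.** The function $c_1$ is positive, and there are $A\ge1$ and $0<\gamma\le\beta$ such that, for all $x\in\mathcal X$ and $M\ge N\ge1$,

$$
A^{-1}(M/N)^\gamma\le \frac{c_M(x)}{c_N(x)}\le A\,(M/N)^\beta .
$$

This involves only the diagonal of the projection kernels. It holds with $\beta=\gamma=1$ whenever $c_N\asymp N$.

### 2.2 Levels of smoothness

A positive sequence $\lambda$ has *order* $\alpha$ if, for every $\varepsilon>0$, there is $C_\varepsilon$ such that

$$
C_\varepsilon^{-1}(N/M)^{\alpha+\varepsilon}\le\lambda_M/\lambda_N\le C_\varepsilon(N/M)^{\alpha-\varepsilon},\qquad M\ge N .
$$

An example is $m^{-\alpha}\log^{b}(m+1)$. If $\alpha>\beta$, the series $k_\lambda(x,y)=\sum_m\lambda_me_m(x)e_m(y)$ converges uniformly. Its RKHS $\mathcal F_\lambda$ has the norm

$$
\|f\|_\lambda^2=\sum_m\langle f,e_m\rangle_\omega^2/\lambda_m .
$$

The constants in $\lesssim$ and $\asymp$ may depend on $A,\beta,\gamma$ and on the eigenvalue sequences involved. They never depend on $M$, $N$ or $f$.

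### 2.3 Interpolation series

Given distinct nodes $(x_n)$, put

$$
|f|_N^2=\sum_{n\le N}f(x_n)^2/c_N(x_n).
$$

A sequence of continuous functions $(\psi_n)$ is *triangular* if $\psi_n(x_i)=0$ for $i<n$ and $\psi_n(x_n)=\sqrt{c_n(x_n)}$. Starting from $\hat f_0=0$, define

$$
d_n(f)=\frac{f(x_n)-\hat f_{n-1}(x_n)}{\sqrt{c_n(x_n)}},\qquad \hat f_n=\hat f_{n-1}+d_n(f)\,\psi_n .
$$

Then $\hat f_N$ is the only element of $\mathrm{Span}(\psi_1,\dots,\psi_N)$ that agrees with $f$ at $x_1,\dots,x_N$.

**Definition 1.** A triangular sequence is a *sampling basis* of $\mathcal F_\lambda$ if $(\sqrt{\lambda_n}\psi_n)$ is a Riesz basis of $\mathcal F_\lambda$.

In that case $f=\sum_nd_n(f)\psi_n$ converges unconditionally in $\mathcal F_\lambda$, and (1) holds. Moreover, every sequence of sample values that makes the right side of (1) finite comes from exactly one $f\in\mathcal F_\lambda$.

### 2.4 Existing results

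**With geometry.** Sampling bases on dyadic grids are the interpolating wavelets of Donoho (1992). For Sobolev kernels and quasi-uniform nodes, Narcowich, Ward and Wendland (2006) prove Bernstein inequalities and convergence outside the RKHS. Schaback (2018) studies superconvergence, and Wenzel (2026) gives sharp inverse statements. The Newton basis of a kernel is due to Müller and Schaback (2009). Schäfer, Sullivan and Owhadi (2021) analyze the corresponding multiscale Cholesky factors for elliptic Green's functions.

**Without geometry.** The theorem of Marcus, Spielman and Srivastava (2015) yields stable sampling sets of linear size (Nitzan, Olevskii and Ulanovskii, 2016) and optimal least-squares rates (Dolbeault, Krieg and Ullrich, 2023). The latter were made constructive by Chkifa et al. (2026). Large interpolation sets come from restricted invertibility (Bourgain and Tzafriri, 1987; Bownik and van Velthoven, 2026). Nested random designs with logarithmic oversampling are studied by Arras, Bachmayr and Cohen (2019).

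The closest result to our selection step is that of Bownik (2024), which extends the multi-paving theorem of Ravichandran and Srivastava (2021). Under a summability condition, it selects a common Riesz subsequence from infinitely many Bessel sequences. Here the selected set must also be a frame for a further system, and the selections must fit into an infinite chain.

## 3 Theoretical guarantees

Assumption 1 is in force in all statements except Theorem 2.

### 3.1 One sequence for all bandwidths

**Theorem 1.** There are distinct nodes $x_1,x_2,\dots$, an integer $\kappa\ge2$ and a constant $C$, the last two depending only on $A,\beta,\gamma$, with the following property. For all $M,N\ge1$, the matrix

$$
\mathbf E_{N,M}=\Bigg(\frac{e_m(x_n)}{\sqrt{c_{\max(M,N)}(x_n)}}\Bigg)_{n\le N,\ m\le M}
$$

has norm at most $C$. If $\max(M,N)\ge\kappa\min(M,N)$, its $\min(M,N)$ singular values are all at least $1/C$.

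Thus every sufficiently rectangular leading block of the infinite evaluation matrix is well conditioned, with no logarithmic loss. This follows from a statement about arbitrary spaces, which need not be nested. For a vector field $u$ and a finite list of points $Y$, write $\mathrm{Gram}(u;Y)=(\langle u(x),u(y)\rangle)_{x,y\in Y}$.

**Theorem 2.** For $k\ge0$, let $\varphi_k$ be a finite vector of continuous functions that are orthonormal in $\mathbb L_2(\omega)$. Set $\rho_k=|\varphi_k|^2$ and $u_k=\varphi_k/|\varphi_k|$. If $0<\rho_k\le10^{-7}\rho_{k+1}$ on $\mathcal X$ for all $k$, there are finite sets $X_0\subset X_1\subset\cdots$ such that

$$
\sum_{x\in X_k}u_k(x)u_k(x)^{\mathrm T}\succeq\mathbf I,\qquad \tfrac14\mathbf I\preceq \mathrm{Gram}(u_{k+1};X_k)\preceq3\,\mathbf I .
$$

From now on, the nodes are those of Theorem 1.

### 3.2 A sampling series with band-limited atoms

**Theorem 3.** There is a triangular sequence $(\psi_n)$ such that:

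1. $(\psi_n)$ is a sampling basis of $\mathcal F_\lambda$ for every $\lambda$ of order greater than $\beta$;
2. $\|\hat f_N\|\asymp|f|_N$ for all $N$ and all $f$;
3. $\psi_n\in\mathcal E_{\kappa^3n}$, and the series of any $f\in\mathcal E_M$ stops after at most $\kappa^3M$ terms.

When $c_N\asymp N$, point evaluations are unbounded for $\lambda_m=m^{-\alpha}$ with $\alpha\le1$. The range in the first statement is then the largest possible.

### 3.3 Guarantees for kernel interpolation

Fix a sequence $\sigma$ of order $\alpha>\beta$, and let $\mathcal K_N=\mathrm{Span}\{k_\sigma(x_n,\cdot):n\le N\}$. The kernel matrices are non-singular by Theorem 1. Hence there is a unique triangular sequence with $\psi_n\in\mathcal K_n$, the *Newton basis*. The associated $\hat f_N$ is the usual kernel interpolant, which Belhadji et al. (2023) call the optimal kernel approximation.

**Theorem 4.** The Newton basis of $k_\sigma$ is a sampling basis of $\mathcal F_\lambda$ for every $\lambda$ whose order lies in $(\beta,2\alpha-\beta)$. Moreover, $\|\hat f_N\|\asymp|f|_N$ for all $N$ and all $f$.

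The range covers targets both rougher and smoother than $\mathcal F_\sigma$. If $c_N\asymp N$ and $\sigma_m=m^{-\alpha}$, its upper end is also sharp, since $k_\sigma(x,\cdot)\notin\mathcal F_\lambda$ for $\lambda_m=m^{1-2\alpha}$.

**Corollary 1.** Let $(\psi_n)$ and $\lambda$ be as in Theorem 3 or Theorem 4. Then

$$
\sup_{\|f\|_\lambda\le1}\|f-\hat f_N\|^2\asymp\lambda_N .
$$

Moreover, for every continuous $f$,

$$
\|f-\hat f_N\|^2=\mathcal O(\lambda_N)\iff\|f-f_N\|^2=\mathcal O(\lambda_N).
$$

So interpolation attains one of these rates for exactly the same functions as spectral projection does. The next result says that a single triangular matrix is an approximate Cholesky factor for all the kernels of the scale.

**Corollary 2.** Let $(\psi_n)$ be as in Theorem 3 and $\mathbf\Psi_N=(\psi_n(x_i))_{i,n\le N}$. For every $\lambda$ of order greater than $\beta$, in the Loewner order and uniformly in $N$,

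$$
\big(k_\lambda(x_i,x_j)\big)_{i,j\le N}\ \asymp\ \mathbf\Psi_N\,\mathrm{diag}(\lambda_1,\dots,\lambda_N)\,\mathbf\Psi_N^{\mathrm T}.
$$

### 3.4 Proofs

#### 3.4.1 A partition lemma for stable polynomials

A real polynomial is *stable* if it does not vanish when all its variables have positive imaginary part. We use the following standard facts; see Wagner (2011).

- The polynomials $\det(\mathbf I\pm\sum z_iB_i)$ with $B_i\succeq0$, and $\det(\mathbf I+\mathrm{diag}(z)Q)$ with $Q$ symmetric, are stable.
- Products, derivatives, positive rescalings, identification of variables and real specializations give stable polynomials or zero.
- If $P$ is stable, so is $P+y\,\partial_{z_1}P$. Setting $z_1=0$ shows that deleting the monomials divisible by $z_1^2$ gives a stable polynomial or zero.
- A stable multiaffine $H$ satisfies, at every real point (Brändén, 2007),

$$
H\,\partial_i\partial_jH\le\partial_iH\,\partial_jH. \tag{2}
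$$

Write $[P]$ for the multiaffine part of a power series $P$. For a finite set $I$, let $\mathcal S(I)$ be the set of stable polynomials $H(z)=\sum_{T\subset I}h(T)z^T$ with $h(\emptyset)=1$. Call $S\subset I$ *admissible for $H$* if $h(T)>0$ for all $T\subset S$.

The first lemma is the interlacing step of Marcus et al. (2015), in a form close to the mixed determinants of Leake and Ravichandran (2020).

**Lemma 1.** Let $F,G\in\mathcal S(I)$. A set that is admissible for $[FG]$ is the disjoint union of a set admissible for $F$ and a set admissible for $G$.

*Proof.* Let $H\in\mathcal S(I)$ and $i\in S$. If $S\setminus\{i\}$ is admissible for $H$ and $h(S)>0$, then $S$ is admissible. Indeed, (2) applied to $\partial^TH$ at $0$ shows that $h(T\cup\{i\})/h(T)$ is non-increasing in $T\subset S\setminus\{i\}$, and its last value is positive.

Now let $S$ be admissible for $[FG]$, let $i\in S$, and let $F^i,G^i$ be obtained by setting $z_i=0$. The coefficient of $z^S$ in $[FG]$ is the sum of those in $[F^iG]$ and $[FG^i]$. The three polynomials agree on monomials free of $z_i$. Hence $S$ is admissible for $[F^iG]$ or for $[FG^i]$.

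Repeat this for each $i\in S$. At the end, each variable of $S$ has been kept in exactly one factor. This gives the required partition. ∎

The second lemma is a variant of the barrier argument of Marcus et al. (2015). Like the refinement of Bownik et al. (2019), it uses the fact that there are only two factors. What matters here is that $a$ and $b$ may be of very different sizes.

**Lemma 2.** Let $F,G\in\mathcal S(I)$, and let $a,b>0$ with $ab=4$. Suppose that for every $i$ we have $\partial_iF(0)\le1$, $\partial_iG(0)\le1$, and

$$
\partial_iF\ge\tfrac34F\ \text{ on }[0,a]^I\cap\{s_i=0\},\qquad \partial_iG\ge\tfrac34G\ \text{ on }[0,b]^I\cap\{t_i=0\}.
$$

Then $I$ is the disjoint union of a set admissible for $F$ and a set admissible for $G$.

*Proof.* Put $\tau=2/a=b/2$. For $J\subset I$, obtain $H_J$ from $F(s)G(t)$ by substituting $s_j=y_j$ and $t_j=\tau y_j$ for $j\in J$, and taking the multiaffine part. It is stable. Let $\Omega_J$ be the region where $y_j\ge0$ for $j\in J$ and $(s_i,t_i)\in[0,a]\times[0,b]$ for $i\notin J$. We claim that $H_J>0$ on $\Omega_J$ and that

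$$
\partial_w\log H_J\ge\tfrac34\quad\text{on }\Omega_J\cap\{w=0\},\qquad w\in\{s_i,t_i:i\notin J\}. \tag{3}
$$

For $J=\emptyset$, increasing the coordinates one at a time shows that $F,G\ge1$ on their boxes, so the claim holds.

Assume the claim for $J$, and take $j\notin J$. Let $z$ denote the variables other than $s_j,t_j$, restricted to their ranges in $\Omega_J$. By (2), we can write

$$
H_J=H^0(z)\det\big(\mathbf I+\mathrm{diag}(s_j,t_j)\mathbf M(z)\big),\qquad \mathbf M=\begin{pmatrix}m_1&r\\ r&m_2\end{pmatrix},
$$

with $H^0>0$ and $r\ge0$. By (3), $m_1,m_2\ge3/4$.

*The matrix $\mathbf M$ is non-increasing in each coordinate $w$ of $z$.* For real $\xi$ with $1+\xi m_1\ne0$, the ratio $\partial_{t_j}H_J/H_J$ at $(s_j,t_j)=(\xi,0)$ equals $m_2-\xi r^2/(1+\xi m_1)$. By (2), its derivative in $w$ is non-positive. Where $r>0$, this derivative equals $e^{\mathrm T}(\partial_w\mathbf M)e$, with

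$$
e=\big(-\xi r/(1+\xi m_1),\,1\big)^{\mathrm T}.
$$

These vectors cover a dense set of directions, so $\partial_w\mathbf M\preceq0$ there. The function $r^2$ is rational in $w$. If it has finitely many zeros, monotonicity follows by continuity. If it vanishes identically, $\mathbf M$ is diagonal and (2) applies to each entry.

It follows that $\mathbf M\preceq\mathbf M(0)=\mathrm{diag}(\partial_jF(0),\partial_jG(0))\preceq\mathbf I$. Since $\operatorname{tr}\mathbf M\ge3/2$, we get $\mathbf M\succeq\frac12\mathbf I$.

*The induction step.* Put $p=m_1+\tau m_2$ and $\Delta=\mathrm{diag}(1/a,1/b)$. Then $H_{J\cup\{j\}}=H^0(1+y_jp)>0$. Moreover,

$$
p\,\mathrm{diag}(1,1/\tau)-\Delta-\mathbf M=\begin{pmatrix}\tau(m_2-\frac12)&-r\\-r&(m_1-\frac12)/\tau\end{pmatrix}\succeq0,
$$

because the diagonal is positive and the determinant is $\det(\mathbf M-\frac12\mathbf I)$. Thus $(\Delta+\mathbf M)^{-1}\succeq\mathrm{diag}(1,\tau)/p$.

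Increase $w$ slightly from $0$, and denote the new values by $\mathbf M'$ and $p'$. Since $\log\det$ is concave and $\mathbf M'\preceq\mathbf M$,

$$
\log\frac{\det(\Delta+\mathbf M')}{\det(\Delta+\mathbf M)}\le\operatorname{tr}\big((\Delta+\mathbf M)^{-1}(\mathbf M'-\mathbf M)\big)\le\frac{p'-p}{p}.
$$

As $\partial_wp\le0$, this gives

$$
\partial_w\log\det(\Delta+\mathbf M)\le\partial_w\log p\le\partial_w\log(1+y_jp).
$$

After adding $\partial_w\log H^0$, the left side becomes $\partial_w\log H_J$ at $(s_j,t_j)=(a,b)$, and the right side becomes $\partial_w\log H_{J\cup\{j\}}$. This proves the claim for $J\cup\{j\}$.

*Conclusion.* Let $h(J)$ be the coefficient of $y^J$ in $H_I$, or equivalently in $H_J$. We have shown that $\partial_{y_j}H_{J\cup\{j\}}=pH^0\ge\frac34H^0$. Set the remaining $s_i,t_i$ to zero and let the $y_i$, $i\in J$, tend to infinity. This gives $h(J\cup\{j\})\ge\frac34h(J)$. Hence $I$ is admissible for $H_I=[F(y)G(\tau y)]$, and Lemma 1 applies. ∎

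#### 3.4.2 Selection at one scale

We need one more known fact (Bownik, 2024, Lemma 2.7). For $B_1,\dots,B_n\succeq0$, the norm $\|\sum_iB_i\|$ is at most the largest root of the real-rooted polynomial

$$
\chi(\xi)=\prod_i(1-\partial_{z_i})\det\Big(\xi\mathbf I+\sum_iz_iB_i\Big)\Big|_{z=0}. \tag{4}
$$

**Proposition 1.** Let $\mu$ be a finitely supported measure, and let $v(x)$ be unit vectors with $\int vv^{\mathrm T}d\mu\succeq\frac12\mathbf I$. Let $B_\ell(x)\succeq0$ be finitely many matrix fields with

$$
\operatorname{tr}B_\ell(x)\le2,\qquad\sum_\ell\Big\|\int B_\ell\,d\mu\Big\|\le10^{-4}.
$$

Then there is a finite list $Y$ of points of the support such that:

1. $\sum_{x\in Y}v(x)v(x)^{\mathrm T}\succeq\mathbf I$;
2. $\|\sum_{x\in Y}B_\ell(x)\|\le5/2$ for every $\ell$;
3. $\mathrm{Gram}(u;Y)\succeq\frac12\mathbf I$ whenever $B_\ell=uu^{\mathrm T}$ for a field of unit vectors $u$.

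*Proof.* Let $m$ be a large integer. Let $I$ consist of $\lceil m\mu(\{x\})\rceil$ copies of each point $x$ of the support. Put $a=m/10-1$ and $b=4/a$.

*The discarded points.* Let $S=\sum_{i\in I}v_iv_i^{\mathrm T}\succeq\frac m2\mathbf I$ and $Q_{ii'}=v_i^{\mathrm T}(S-\mathbf I)^{-1}v_{i'}$. Define

$$
F(s)=\det\big(\mathbf I+\mathrm{diag}(s)(\mathbf I-Q)\big)=\prod_i(1+s_i)\,\frac{\det T(s)}{\det(S-\mathbf I)},
$$

where $T(s)=\sum_i(1+s_i)^{-1}v_iv_i^{\mathrm T}-\mathbf I$. The coefficients of $F$ are the principal minors of $\mathbf I-Q$. So $U$ is admissible for $F$ exactly when $\sum_{i\in U}v_iv_i^{\mathrm T}\prec S-\mathbf I$, that is, when $\sum_{i\notin U}v_iv_i^{\mathrm T}\succ\mathbf I$.

On $[0,a]^I$ we have $T(s)\succeq4\mathbf I$. Hence, at $s_i=0$,

$$
\partial_i\log F=1-v_i^{\mathrm T}T(s)^{-1}v_i\in[\tfrac34,1].
$$

*The selected points.* For $w=(w_x)$, let $W_\ell=\sum_xw_xB_\ell(x)$ and

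$$
\Phi(w)=e^{\sum_xw_x}\prod_\ell\det(\mathbf I-2W_\ell)\det(\mathbf I+2W_\ell).
$$

Let $w_x(t)$ be the sum of the $t_i$ over the copies of $x$, and set $G(t)=[\Phi(w(t))]$. Inside a multiaffine part, any factor $e^{ct_i}$ can be replaced by $1+ct_i$. Therefore $G\in\mathcal S(I)$. Also $\partial_iG(0)=1$.

For large $m$ and $t\in[0,b]^I$, we have $w_x(t)\le50\mu(\{x\})$. On this fixed box of values of $w$, $\sum_\ell\|W_\ell\|\le1/200$. So $\Phi>0$ there, and

$$
\partial_x\log\Phi=1-8\sum_\ell\operatorname{tr}\big(B_\ell(x)W_\ell(\mathbf I-4W_\ell^2)^{-1}\big)\ge0.9 .
$$

Let $\bar w$ bound the coordinates of that box. Counting the terms with a repeated index gives, for each monomial,

$$
0\le w(t)^\nu-[w(t)^\nu]\le b\,|\nu|^2\,\bar w^{|\nu|-1}.
$$

Since $\Phi$ is entire, $G(t)=\Phi(w(t))+\mathcal O(1/m)$ uniformly on $[0,b]^I$. Likewise, $\partial_iG(t)=\partial_x\Phi(w(t))+\mathcal O(1/m)$ when $t_i=0$ and $i$ is a copy of $x$. Thus Lemma 2 applies for large $m$. It gives a set $Y\subset I$ that is admissible for $G$ and whose complement is admissible for $F$. This proves statement 1.

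*Separating the constraints.* We subtract traces, following Ravichandran and Srivastava (2021) and Bownik (2024). Fix $\ell$ and a sign, and write $\Phi=\Phi_1\Phi_2$ with

$$
\Phi_1(w)=\exp\Big(\sum_xw_x\big(1\pm2\operatorname{tr}B_\ell(x)\big)\Big)\det(\mathbf I\mp2W_\ell).
$$

As above, $G_1=[\Phi_1(w(t))]$ and $G_2=[\Phi_2(w(t))]$ belong to $\mathcal S(I)$, and $G=[G_1G_2]$. The gradient of $G_2$ vanishes at $0$, so only the empty set is admissible for $G_2$. By Lemma 1, the coefficients $g_1(U)$ of $G_1$ are positive for all $U\subset Y$.

With the upper sign,

$$
g_1(U)=\prod_{i\in U}\big(1+2\operatorname{tr}B_\ell(i)-2\partial_{z_i}\big)\det\Big(\mathbf I+\sum_i z_iB_\ell(i)\Big)\Big|_{z=0}.
$$

For $\xi\ge5/2$, the polynomial (4) of $(B_\ell(i))_{i\in Y}$ is therefore a positive multiple of

$$
\sum_{U\subset Y}g_1(U)\prod_{i\in Y\setminus U}\big(2\xi-1-2\operatorname{tr}B_\ell(i)\big)>0 .
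$$

This proves statement 2. With the lower sign and $B_\ell=uu^{\mathrm T}$, we have $g_1(U)=\det(2\,\mathrm{Gram}(u;U)-\mathbf I)$. Sylvester's criterion gives statement 3. ∎

#### 3.4.3 Proof of Theorem 2

Fix a horizon $K$. We construct lists $Y_0,\dots,Y_{K-1}$ whose concatenations $X_k=(Y_0,\dots,Y_k)$ satisfy the conclusion for $k<K$. This suffices. The lower Gram bound forces the points to be distinct and bounds $|X_k|$ by the dimension of $u_{k+1}$. Compactness of $\mathcal X$ and continuity of the $u_k$ then allow a diagonal extraction as $K\to\infty$.

By Carathéodory's theorem, we may replace $\omega$ with a finitely supported measure for which each of $\varphi_0,\dots,\varphi_K$ remains orthonormal. Put $\theta=10^{-7}$, $R=225$ and $\mu_k=\rho_k\omega$. Then $\int u_ku_k^{\mathrm T}d\mu_k=\mathbf I$ and $\mu_k\le\theta\mu_{k+1}$.

*A backward recursion.* We define a measure $\Gamma_k(x,y)$ of the conflict between two points at all scales finer than $k$. We also define a matrix $B_k(y)$ that records which directions at scale $k$ a node $y$ occupies or obstructs. For $k=K,K-1,\dots,0$, let

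$$
\Gamma_k(x,y)=\sum_{j=k+1}^KR^{j-k}\operatorname{tr}\big(B_j(x)B_j(y)\big),
$$

$$
B_k(y)=u_k(y)u_k(y)^{\mathrm T}+\int\Gamma_k(x,y)\,u_k(x)u_k(x)^{\mathrm T}d\mu_k(x).
$$

Then

$$
\operatorname{tr}B_k\le2,\qquad\int B_k\,d\mu_k\preceq2\mathbf I. \tag{5}
$$

Indeed, if (5) holds for all $j>k$, then $\int\Gamma_k(x,y)\,d\mu_k(x)\le4\sum_{h\ge1}(R\theta)^h\le1$. Since $\Gamma_k$ is symmetric, both bounds follow for $k$.

*A forward construction.* Put $\eta_g=3\sum_{h>g}15^{-h}$, so that $\eta_0<1/4$. Before step $k$, let $O_j=\sum_{y\in X_{k-1}}B_j(y)$. We maintain, for $k\le j\le K$,

$$
\|O_j\|\le\tfrac52+\eta_{j-k},\qquad\mathrm{Gram}(u_j;X_{k-1})\succeq\big(\tfrac12-\eta_{j-k}\big)\mathbf I. \tag{6}
$$

This is trivial for $k=0$, where $X_{-1}$ is empty.

Let $Z$ be the set of points $x$ of the support with $\sum_{y\in X_{k-1}}\Gamma_k(x,y)\le6$. By the definition of $B_k$,

$$
6\int_{Z^c}u_ku_k^{\mathrm T}d\mu_k\preceq O_k\preceq3\mathbf I,
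\qquad\text{so}\qquad \int_Zu_ku_k^{\mathrm T}d\mu_k\succeq\tfrac12\mathbf I .
$$

Consider the block-diagonal field

$$
B_*(x)=\frac13\bigoplus_{j>k}R^{j-k}\,O_j^{1/2}B_j(x)O_j^{1/2}.
$$

Its trace is $\frac13\sum_{y\in X_{k-1}}\Gamma_k(x,y)$, which is at most $2$ on $Z$. By (5) and (6), $\|\int B_*d\mu_k\|\le2R\theta$.

Apply Proposition 1 to $\mu_k|_Z$ and $v=u_k$, with the fields $B_*$, $B_j$ and $u_ju_j^{\mathrm T}$ for $j>k$. The norms of their integrals sum to at most $2R\theta+3\theta/(1-\theta)<10^{-4}$. We obtain a list $Y_k$ with $\sum_{Y_k}u_ku_k^{\mathrm T}\succeq\mathbf I$. For $j>k$, setting $P_j=\sum_{x\in Y_k}B_j(x)$, we also have

$$
\|P_j\|\le\tfrac52,\qquad\mathrm{Gram}(u_j;Y_k)\succeq\tfrac12\mathbf I,\qquad\|O_j^{1/2}P_j^{1/2}\|\le3\cdot15^{-(j-k)} .
$$

The last bound comes from $B_*$, since $\sqrt{15/2}<3$.

The matrix $O_j+P_j$ has the same norm as the block matrix with diagonal blocks $O_j,P_j$ and off-diagonal block $O_j^{1/2}P_j^{1/2}$. Hence

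$$
\|O_j+P_j\|\le\max(\|O_j\|,\|P_j\|)+3\cdot15^{-(j-k)}\le\tfrac52+\eta_{j-k-1}.
$$

Since $u_ju_j^{\mathrm T}\preceq B_j$, the block of $\mathrm{Gram}(u_j;X_k)$ between $X_{k-1}$ and $Y_k$ also has norm at most $\|O_j^{1/2}P_j^{1/2}\|$. The smallest eigenvalue of this Gram matrix is therefore at least $\frac12-\eta_{j-k-1}$.

This proves (6) at step $k+1$. For $j=k+1$, it places the spectrum of $\mathrm{Gram}(u_{k+1};X_k)$ in $[1/4,3]$. ∎

#### 3.4.4 Proof of Theorem 1

Choose an integer $L$ with $AL^{-\gamma}\le10^{-7}$, and apply Theorem 2 to $\varphi_k=(e_1,\dots,e_{L^k})$. Then $L^k\le|X_k|\le L^{k+1}$. Enumerate $X_0$, then $X_1\setminus X_0$, and so on. Set $\kappa=L^2$.

For the norm, take the least $k$ with $L^k\ge\max(M,N)$. Then $\mathbf E_{N,M}$ is a submatrix of $(u_{k+1}(x)^{\mathrm T})_{x\in X_k}$, with its rows multiplied by factors at most $(A\kappa^\beta)^{1/2}$.

For the lower bound, take the largest $k$ with $L^{k+1}\le\max(M,N)$. Then $L^k\ge\min(M,N)$. Also $c_{\max(M,N)}$ is within a factor $A\kappa^\beta$ of both $c_{L^k}$ and $c_{L^{k+1}}$.

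- If $N\ge\kappa M$, the first $N$ nodes contain $X_k$ and $M\le L^k$. The first inequality of Theorem 2 applies.
- If $M\ge\kappa N$, the first $N$ nodes lie in $X_k$ and $M\ge L^{k+1}$. The lower Gram bound applies. ∎

#### 3.4.5 Sampling inequalities and a criterion

**Lemma 3.** The following hold for all $N$.

(a) $|g|_N\asymp\|g\|$ on $\mathcal E_{\lfloor N/\kappa\rfloor}$, and $|g|_N^2\lesssim(M/N)^\beta\|g\|^2$ on $\mathcal E_M$ for $M\ge N$.

(b) Every $f$ agrees at $x_1,\dots,x_N$ with some $g\in\mathcal E_{\kappa N}$ such that $\|g\|\lesssim|f|_N$.

(c) If $\lambda$ has order greater than $\beta$ and $\lfloor N/\kappa\rfloor\le M\le N$, then, for $f\in\mathcal F_\lambda$,

$$
\|f-f_M\|+|f-f_M|_N\lesssim\lambda_N^{1/2}\|f\|_\lambda .
$$

*Proof.* Parts (a) and (b) follow directly from Theorem 1 and Assumption 1. For (c), split $f-f_M$ over the index ranges $(M,N]$ and $(2^{i-1}N,2^iN]$, $i\ge1$. By (a), the left side is $\lesssim\sum_{i\ge0}2^{i\beta/2}\lambda_{2^iN}^{1/2}\|f\|_\lambda$. This sum is dominated by a convergent geometric series. ∎

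The next lemma is the classical Jackson–Bernstein argument; see Dahmen (1996). For an integer $q\ge2$, let $\Lambda_0=\{1\}$ and $\Lambda_j=\{q^{j-1}+1,\dots,q^j\}$.

**Lemma 4.** Let $(\psi_n)$ be triangular, and let $\mathcal A\subset(\beta,\infty)$ be an open interval. Suppose that, for all $N=q^j$ and all $\lambda$ with order in $\mathcal A$:

(i) $\|\sum_{n\in\Lambda_j}a_n\psi_n\|^2\asymp\sum_{n\in\Lambda_j}a_n^2$;

(ii) $\|f-\hat f_N\|^2\lesssim\lambda_N\|f\|_\lambda^2$ on $\mathcal F_\lambda$;

(iii) $\lambda_N\|g\|_\lambda^2\lesssim\|g\|^2$ on $\mathrm{Span}(\psi_1,\dots,\psi_N)\subset\mathcal F_\lambda$.

Then $(\psi_n)$ is a sampling basis of each such $\mathcal F_\lambda$, and the conclusions of Corollary 1 hold.

*Proof.* Let $\mathbf A$ be the map from $(\langle f,e_m\rangle_\omega/\sqrt{\lambda_m})_m$ to $(d_n(f)/\sqrt{\lambda_n})_n$. Let $\mathbf B$ be the map in the opposite direction defined by the series $\sum_nd_n\psi_n$. Cut both into blocks along $(\Lambda_j)$. For small $\varepsilon>0$, the two sequences $\lambda'_m=\lambda_mm^{\pm2\varepsilon}$ have order in $\mathcal A$.

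If $f$ has its spectrum in $\Lambda_i$, then (i) and (ii) give

$$
\sum_{n\in\Lambda_j}\frac{d_n(f)^2}{\lambda_n}\lesssim\frac{\lambda'_{q^j}}{\lambda_{q^j}}\|f\|_{\lambda'}^2\lesssim q^{\pm2\varepsilon(j-i)}\|f\|_\lambda^2 .
$$

If $g=\sum_{n\in\Lambda_j}a_n\psi_n$, then (i) and (iii) give

$$
\sum_{m\in\Lambda_i}\frac{\langle g,e_m\rangle_\omega^2}{\lambda_m}\lesssim q^{\pm2\varepsilon i}\|g\|_{\lambda'}^2\lesssim q^{\pm2\varepsilon(i-j)}\sum_{n\in\Lambda_j}\frac{a_n^2}{\lambda_n}.
$$

Thus the blocks of both maps have norm $\lesssim q^{-\varepsilon|i-j|}$. Each $d_n$ is continuous on $\mathcal F_\lambda$, so Schur's test shows that both maps are bounded on $\ell^2$. Triangularity gives $\mathbf A\mathbf B=\mathbf I$, and (ii) gives $\mathbf B\mathbf A=\mathbf I$. This proves the basis property.

By (i) and geometric summation, $\|f-\hat f_N\|^2\lesssim\lambda_N\|f\|_\lambda^2$ for every $N$. The matching lower bound holds because some non-zero $f\in\mathcal E_{N+1}$ vanishes at the first $N$ nodes.

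Finally, let $f$ be continuous and satisfy either rate condition of Corollary 1. Then $f\in\mathcal F_{\lambda'}$ with $\lambda'_m=\lambda_mm^{2\varepsilon}$, by (i) and the basis property in the first case and directly in the second. For $f\in\mathcal F_{\lambda'}$, the two conditions say that the blocks of $(d_n(f)/\sqrt{\lambda_n})$, respectively of $(\langle f,e_m\rangle_\omega/\sqrt{\lambda_m})$, have bounded norms. These statements are equivalent by the decay of the blocks of $\mathbf A$ and $\mathbf B$. ∎

#### 3.4.6 Proof of Theorem 3

Take $q=\kappa^2$. For $N=q^j$, define $J_Nf$ as the sum of two terms. The first is the best fit to $f$ from $\mathcal E_{\lfloor N/\kappa\rfloor}$ for $|\cdot|_N$. The second is the interpolant of the residual that has least norm in $\mathcal E_{\kappa N}$.

The operator $J_N$ is linear, interpolates at the first $N$ nodes, and fixes $\mathcal E_{\lfloor N/\kappa\rfloor}$. By Lemma 3(a) and (b),

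$$
\|J_Nf\|\asymp|f|_N. \tag{7}
$$

For $n\in\Lambda_j$, let $\psi_n=\sqrt{c_n(x_n)}\,J_N\mathbf 1_{\{x_n\}}$. This sequence is triangular. For $j\ge1$, the range of $J_{N/q}$ lies in $\mathcal E_{N/\kappa}$, so

$$
J_Nf-J_{N/q}f=J_N(f-J_{N/q}f)\in\mathrm{Span}\{\psi_n:n\in\Lambda_j\}.
$$

By induction, $\hat f_N=J_Nf$ for $N=q^j$. Statement 3 follows.

We now check the conditions of Lemma 4 with $\mathcal A=(\beta,\infty)$. Condition (i) follows from (7), because $c_n\asymp c_N$ for $n\in\Lambda_j$. Condition (ii) follows from (7) and Lemma 3(c), applied to $f-f_{\lfloor N/\kappa\rfloor}$. Condition (iii) holds on all of $\mathcal E_{\kappa N}$. This proves statement 1.

For statement 2, let $N'=q^{j-1}<N\le q^j$. For $n\in\Lambda_j$ we have $d_n(f)=(f-J_{N'}f)(x_n)/\sqrt{c_n(x_n)}$. Hence

$$
\|\hat f_N\|\lesssim\|J_{N'}f\|+|f-J_{N'}f|_N\lesssim|f|_N .
$$

The reverse bound is Lemma 3(a) on $\mathcal E_{\kappa^3N}$. ∎

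#### 3.4.7 Proof of Theorem 4

We compare with band-limited interpolants, an idea of Narcowich et al. (2006). Lemma 3(a) and (c) give, for $f\in\mathcal F_\sigma$,

$$
\|f\|\lesssim|f|_N+\sigma_N^{1/2}\|f\|_\sigma,\qquad|f|_N\lesssim\|f\|+\sigma_N^{1/2}\|f\|_\sigma. \tag{8}
$$

Let $g\in\mathcal K_N$, and let $h\in\mathcal E_{\kappa N}$ be its interpolant from Lemma 3(b). Then $\|g\|_\sigma^2=\langle g,h\rangle_\sigma$. Applying Cauchy–Schwarz in $\mathcal F_\sigma$ or in $\mathbb L_2(\omega)$ gives

$$
\sigma_N\|g\|_\sigma^2\lesssim\min\big(|g|_N^2,\ \|g\|\,|g|_N\big).
$$

Together with (8), this yields

$$
\|g\|\asymp|g|_N,\qquad\sigma_N\|g\|_\sigma^2\lesssim\|g\|^2,\qquad g\in\mathcal K_N. \tag{9}
$$

The last statement of the theorem follows. We now check Lemma 4 with $q=2$ and $\mathcal A=(\beta,2\alpha-\beta)$.

*Condition (i).* Let $g=\sum_{n\in\Lambda_j}a_n\psi_n$ and $N=2^j\ge2$. Since $g$ vanishes at the first $N/2$ nodes, (8) and (9) give $\|g\|^2\asymp\sigma_N\|g\|_\sigma^2$. The $\psi_n$ are orthogonal in $\mathcal F_\sigma$, so $\|g\|^2\asymp\sum_na_n^2\|\psi_n\|^2$. By (9), $\|\psi_n\|\asymp|\psi_n|_n=1$, which also covers $j=0$.

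*Condition (ii).* By (9) and Lemma 3(c), the squared interpolation error of $f-f_N$ is $\lesssim\lambda_N\|f\|_\lambda^2$. Let $h$ be the interpolation error of $f_N$. The usual duality argument (Schaback, 2018) and (8) give

$$
\|h\|^2\lesssim\sigma_N\|h\|_\sigma^2=\sigma_N\langle h,f_N\rangle_\sigma\le\|h\|\Big(\sum_{m\le N}\frac{\sigma_N^2}{\sigma_m^2}\langle f,e_m\rangle_\omega^2\Big)^{1/2}.
$$

The order of $\lambda$ is less than $2\alpha$, so $\sigma_N^2/\sigma_m^2\lesssim\lambda_N/\lambda_m$ for $m\le N$. Thus $\|h\|^2\lesssim\lambda_N\|f\|_\lambda^2$.

*Condition (iii).* Let $g=\sum_{n\le N}a_nk_\sigma(x_n,\cdot)$. Then $\langle g,e_m\rangle_\omega=\sigma_mb_m$, where $b_m=\sum_na_ne_m(x_n)$. For $M\ge N$, the two bounds of Theorem 1 give

$$
\sum_{m\le M}b_m^2\lesssim\sum_na_n^2c_M(x_n)\lesssim\Big(\frac MN\Big)^\beta\sum_{m\le\kappa N}b_m^2\lesssim\Big(\frac MN\Big)^\beta\frac{\|g\|^2}{\sigma_N^2}.
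$$

Summing over dyadic ranges,

$$
\lambda_N\|g\|_\lambda^2\lesssim\|g\|^2\sum_{i\ge0}2^{i\beta}\,\frac{\sigma_{2^iN}^2}{\sigma_N^2}\,\frac{\lambda_N}{\lambda_{2^iN}} .
$$

The sum is bounded because the order of $\lambda$ is less than $2\alpha-\beta$. ∎

#### 3.4.8 Proof of the corollaries

Corollary 1 is contained in Lemma 4. For Corollary 2, let $g=\sum_{i\le N}a_ik_\lambda(x_i,\cdot)$. A Riesz basis is a frame, so

$$
\|g\|_\lambda^2\asymp\sum_n\lambda_n\langle g,\psi_n\rangle_\lambda^2=\sum_{n\le N}\lambda_n\Big(\sum_{i\le N}a_i\psi_n(x_i)\Big)^2 .
$$

The two sides are the quadratic forms of the two matrices. ∎

## 4 Illustrations

### 4.1 Periodic Sobolev spaces

Take the real trigonometric system on the torus $\mathbb T^d$. Start with the constant and list the frequencies in *any* order, keeping each sine next to its cosine. Then $N/2\le c_N\le3N/2$. The constants of Theorem 1 are therefore absolute: they depend neither on $d$ nor on the ordering. The same argument applies to the characters of any infinite compact metrizable abelian group.

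For the hyperbolic-cross ordering, the Sobolev space of mixed smoothness $s>1/2$ is $\mathcal F_\lambda$, with $\lambda_m\asymp m^{-2s}\log^{2s(d-1)}(m+1)$. Theorem 3 gives one interpolation series whose $N$-th partial sum has worst-case error of order $N^{-s}(\log N)^{s(d-1)}$, for all $s>1/2$. This optimal rate was known for least squares. Interpolation on sparse grids loses a factor $(\log N)^{(d-1)/2}$; see Dũng, Temlyakov and Ullrich (2018).

### 4.2 Rotation-invariant kernels on the hypersphere

For spherical harmonics on $\mathbb S^{d-1}$ ordered by degree, the addition formula gives $c_N\asymp N$. Consider a dot-product kernel whose eigenvalue in degree $\ell$ is comparable to $(1+\ell)^{-2s}$, with $s>(d-1)/2$. By Theorem 4, its Newton basis is a sampling basis of every Sobolev space $H^r$ with

$$
\frac{d-1}2<r<2s-\frac{d-1}2 .
$$

### 4.3 Legendre polynomials

On $[-1,1]$, one has $c_N(x)\asymp\min(N^2,N/\sqrt{1-x^2})$; see Nevai (1986). Assumption 1 holds with $\gamma=1$ and $\beta=2$, although $c_N$ is far from constant. The $n$-th atom of Theorem 3 is a polynomial of degree less than $\kappa^3n$.

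## 5 Discussion and open questions

First, Theorem 1 cannot include square blocks. Take the Walsh system on $\{-1,1\}^{\mathbb N}$ in Paley order, and $N=2^k-1$. For any nodes, $\sqrt N\,\mathbf E_{N,N}$ is either singular or a Hadamard matrix with one row and one column removed. The smallest singular value of $\mathbf E_{N,N}$ is therefore at most $N^{-1/2}$. Kozma, Nitzan and Olevskii (2023) give a deeper obstruction for exponentials. We do not know whether $\kappa$ can be taken close to $1$.

Second, the lower bound in Assumption 1 cannot be dropped. Take two disjoint copies of the previous example. Interleave their Walsh functions so that the first copy stays at $2^k-1$ functions while the index runs from some $M_k$ to $kM_k$. For $k\ge\kappa^2$, the two halves of Theorem 1 at $N=\kappa M_k$ would force a well-conditioned square block on the first copy.

Third, the nodes cannot be replaced by a draw from the projection determinantal process. On the circle, for odd $N$, this process is the circular unitary ensemble. Its smallest gap is of order $N^{-4/3}$ and its largest gap is of order $\sqrt{\log N}/N$ (Ben Arous and Bourgade, 2013). The former rules out uniformly stable interpolation, and the latter uniformly stable sampling.

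Finally, our proof gives no efficient algorithm, and the ratio $10^{-7}$ was not optimized. Computing such a sequence with moderate constants remains open.

## 6 Conclusion

A growth condition on the Christoffel function is enough for an RKHS to have a sampling series with one term per sample. One sequence of nodes serves every budget and every kernel of the scale. Along it, the successive prediction errors play the role of the Mercer coefficients: they give the norm of the signal up to constants, characterize its smoothness, and yield approximations of optimal order.
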